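# A Short Proof that Supported Nondominated Vectors of Integer Network Flow Problems Are Hard to Enumerate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem stated by Könen and Stiglmayr: unless $\mathbf P=\mathbf{NP}$, the supported nondominated vectors of the multi-objective minimum cost integer flow problem cannot be listed in lexicographic order in output-polynomial time. The proof is a single reduction from satisfiability. It uses only the costs $0$ and $1$ and excludes every output order. The NP-completeness theorem of the same authors for two objectives is proved directly on a network with two nodes. In the enumeration theorem, the number $d$ of objectives is part of the input. A separate argument explains why: for every fixed $d\ge2$, an output-polynomial time algorithm exists if and only if bipartite exact matching is in $\mathbf P$.

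## 1 Introduction

Let $D=(V,A)$ be a directed graph with $m$ arcs, integer bounds $0\le l_a\le u_a$, integer balances $b_i$, and cost vectors $c_a\in\mathbb Z^d$. The *multi-objective minimum cost integer flow problem* is

$$
\begin{aligned}
\min\quad & c(f)=\sum_{a\in A}c_af_a\\
\text{s.t.}\quad & \sum_{a\text{ leaving }i}f_a-\sum_{a\text{ entering }i}f_a=b_i && i\in V,\\
& l_a\le f_a\le u_a,\quad f_a\in\mathbb Z && a\in A.
\end{aligned}
\tag{MMCIF}
$$

The case $d=2$ is called BMCIF. Feasible solutions are called *flows*, and at least one is assumed to exist. Numbers are encoded in binary. We exclude loops and allow parallel arcs, which can always be removed by subdivision.

Let $\mathcal Y$ be the set of *outcome vectors* $c(f)$ of all flows. Three classes of outcome vectors occur below.

1. A vector $y\in\mathcal Y$ is *nondominated* if no other vector of $\mathcal Y$ is componentwise at most $y$. These vectors form the set $\mathcal Y_N$.
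2. It is *supported nondominated* if it minimizes $\lambda^\top y$ over $\mathcal Y$ for some $\lambda$ with strictly positive entries. These vectors form the set $\mathcal Y_{SN}$.
3. It is *extreme supported* if it is a vertex of the *upper image* $\operatorname{conv}(\mathcal Y)+\mathbb R^d_{\ge0}$. These vectors form the set $\mathcal Y_{EN}$.

The classes are nested: $\mathcal Y_{EN}\subseteq\mathcal Y_{SN}\subseteq\mathcal Y_N$.

For fixed $d$, the set $\mathcal Y_{EN}$ can be listed in output-polynomial time (Bökler and Mutzel, 2015). For $\mathcal Y_N$ this is impossible already when $d=2$, unless $\mathbf P=\mathbf{NP}$ (Bökler et al., 2017). Könen and Stiglmayr (2023) study the class in between. Their main claim is that, unless $\mathbf P=\mathbf{NP}$, no output-polynomial time algorithm lists $\mathcal Y_{SN}$ for MMCIF in lexicographic order.

Their argument, the only one we know of, has four steps. They reduce subset sum to an exact flow problem, and then pass from one objective to two. Next, they show that it is NP-complete to decide whether a supported nondominated vector lies between two given ones (their Theorem 3.16). From this they infer the claim about ordered enumeration.

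The last step has a gap. Output-polynomial time bounds only the total running time, so an algorithm may compute the whole list and sort it afterwards. The ordered statement is therefore equivalent to the unordered one, which they leave open.

This paper replaces the four steps by one reduction, which also closes the gap (Theorem 3.1). The idea is to make all outcome vectors $0/1$ vectors. Dominance then becomes set inclusion, and every nondominated vector is supported. The proof needs only the NP-hardness of satisfiability. We also give a direct proof of the bi-objective NP-completeness theorem (Theorem 3.3).

In the discussion after their Theorem 3.16, Könen and Stiglmayr assert the enumeration claim for $d=2$ as well. We do not prove that variant, and Theorem 4.5 gives strong evidence that it is false. For any fixed $d\ge2$, it is equivalent to the assertion that a polynomial-time algorithm for bipartite exact matching, a problem in $\mathbf{RP}$, would imply $\mathbf P=\mathbf{NP}$.

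Section 2 recalls output-sensitive complexity. Section 3 contains the two hardness proofs. Section 4, on which they do not depend, treats a fixed number of objectives. Section 5 concludes.

## 2 Background on Output-sensitive Complexity

**Definition 2.1** (see Johnson et al., 1988). An algorithm *enumerates* a finite set $S(I)$ if, on input $I$, it prints each element of $S(I)$ once and stops. It runs in *output-polynomial time* if it takes at most $p(|I|,|S(I)|)$ steps for some polynomial $p$, where $|I|$ is the encoding length of $I$.

We may assume that $p$ is nondecreasing in both arguments. Table 2.1 places the results of this paper among the known ones.

**Table 2.1.** Existence of output-polynomial time algorithms for MMCIF. Negative entries assume $\mathbf P\ne\mathbf{NP}$. BEM stands for bipartite exact matching.

| | $\mathcal Y_{EN}$ | $\mathcal Y_{SN}$ | $\mathcal Y_N$ |
|---|---|---|---|
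| $d$ in the input | no (Section 3.1) | no (Theorem 3.1) | no (Bökler et al., 2017) |
| fixed $d\ge2$ | yes (Bökler and Mutzel, 2015) | iff BEM $\in\mathbf P$ (Theorem 4.5) | no (Bökler et al., 2017) |

## 3 Output-sensitive Complexity of the Supported Nondominated Vectors

### 3.1 The Lower Bound for MMCIF

The network below is a chain of parallel arcs with shortcuts. The same shape appears with numerical costs in Bökler et al. (2017, Theorem 4.4) and in Könen and Stiglmayr (2023). Two further ideas come from the work of Lawler et al. (1980) on independence systems: letting the satisfying assignments appear as additional extremal sets of literals, and running the enumeration algorithm against a clock.

**Theorem 3.1.** *Unless $\mathbf P=\mathbf{NP}$, no output-polynomial time algorithm enumerates $\mathcal Y_{SN}$ for MMCIF, in lexicographic or any other order. This holds even for acyclic networks with unit capacities and cost vectors in $\{0,1\}^d$.*

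**Proof.** Let $\varphi$ be a formula in conjunctive normal form with variables $x_1,\dots,x_N$ and clauses $K_1,\dots,K_q$, viewed as sets of literals. Introduce one objective for each of the $2N$ literals, and write $\mathbf 1_S$ for the incidence vector of a set $S$ of literals.

The network has nodes $0,\dots,N$, and one unit of flow is sent from $0$ to $N$. Its arcs, all with bounds $0$ and $1$, are

- two arcs $(i-1,i)$ with costs $\mathbf 1_{\{x_i\}}$ and $\mathbf 1_{\{\bar x_i\}}$ for each variable $x_i$,
- one arc $(0,N)$ with cost $\mathbf 1_{K_j}$ for each clause $K_j$.

The flows are the paths from $0$ to $N$. Hence $\mathcal Y$ consists of the clause vectors $Z=\{\mathbf 1_{K_1},\dots,\mathbf 1_{K_q}\}$ and all vectors $\mathbf 1_F$ where $F$ contains exactly one literal of each variable. Read $F$ as the set of *false* literals of a truth assignment. This assignment satisfies $\varphi$ exactly when $F$ contains no clause. We claim that

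$$
\varphi\text{ is unsatisfiable}\iff \mathcal Y_{SN}\subseteq Z. \tag{1}
$$

If $\varphi$ is unsatisfiable, every $F$ contains a clause. So every $\mathbf 1_F$ equals or is dominated by a vector of $Z$, and $\mathcal Y_{SN}\subseteq Z$.

If $\varphi$ is satisfiable, some $F$ contains no clause. Then $\mathbf 1_F\notin Z$, and every other outcome vector has an entry $1$ outside $F$. Give weight $1$ to the literals in $F$ and weight $N+1$ to the others. The weighted sum is $N$ for $\mathbf 1_F$ and at least $N+1$ for every other outcome vector. Thus $\mathbf 1_F\in\mathcal Y_{SN}\setminus Z$, which proves (1).

Now suppose that an algorithm enumerates $\mathcal Y_{SN}$ within $p(|I|,|\mathcal Y_{SN}|)$ steps. Run it on this instance $I$ for $p(|I|,q)$ steps. By (1) and $|Z|\le q$, the formula is unsatisfiable if and only if the algorithm has stopped and has printed only vectors of $Z$. This decides satisfiability in polynomial time, so $\mathbf P=\mathbf{NP}$. ∎

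In the satisfiable case, $\mathbf 1_F$ is the unique minimizer of a positive weighted sum and hence lies in $\mathcal Y_{EN}$. The proof therefore applies unchanged to every class between $\mathcal Y_{EN}$ and $\mathcal Y_N$.

**Example 3.2.** Let $\varphi=x_1\wedge(\bar x_1\vee x_2)$, and order the objectives as $x_1,\bar x_1,x_2,\bar x_2$. The clause vectors are $1000$ and $0110$. The chain contributes $1010$, $1001$, $0110$ and $0101$. The first two are dominated, and the third is a clause vector. The fourth is optimal for $\lambda=(3,1,3,1)^\top$ and encodes the satisfying assignment in which both variables are true.

### 3.2 The Decision Problem for BMCIF

The next reduction keeps the subset sum idea of Könen and Stiglmayr (2023), but needs neither the chain nor the exact flow problem. Opposite objectives are used in the same way by Bökler et al. (2017, Proposition 3.2). For membership in $\mathbf{NP}$ we use complementary slackness (Ahuja et al., 1993): a flow $f$ minimizes $\lambda^\top c(f)$ if and only if some $\pi\in\mathbb R^V$ satisfies, for every arc $a=(i,j)$,

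$$
\lambda^\top c_a+\pi_i-\pi_j\ge0\ \text{ if }f_a<u_a,\qquad
\lambda^\top c_a+\pi_i-\pi_j\le0\ \text{ if }f_a>l_a. \tag{2}
$$

**Theorem 3.3.** *Given a BMCIF and vectors $y^1,y^2\in\mathcal Y_{SN}$ with $y^1_1<y^2_1$, it is NP-complete to decide whether some $y\in\mathcal Y_{SN}$ satisfies $y^1_1<y_1<y^2_1$. This holds even for networks with two nodes.*

**Proof.** A flow $f$ with $c(f)=y$ is a certificate, since (2) together with $\lambda_1,\lambda_2\ge1$ is a system of linear inequalities in $(\lambda,\pi)$.

Let positive integers $w_1,\dots,w_N$ and a positive integer target $T$ form an instance of subset sum. Take nodes $s,t$ with balance zero, and let all lower bounds be zero. For each entry $w$ of the list

$$2w_1,\ \dots,\ 2w_N,\ 2T-1,\ 2T+1,$$

add an arc $(s,t)$ of capacity $1$ and cost $(w,-w)$. Add a return arc $(t,s)$ of capacity $N+2$ and cost zero.

The outcome vectors are the points $(\sigma,-\sigma)$ where $\sigma$ is a subset sum of the list. All of them are optimal for $\lambda=(1,1)^\top$. Let $y^1$ and $y^2$ be the points with $\sigma=2T-1$ and $\sigma=2T+1$. A point between them has $\sigma=2T$. Such a sum cannot use $2T+1$, and by parity it cannot use $2T-1$ either. So it exists if and only if some of the $w_i$ sum to $T$. ∎

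## 4 Determining the Supported Nondominated Vectors for Fixed $d$

This section shows why the number of objectives grows in Theorem 3.1.

**Definition 4.1** (Papadimitriou and Yannakakis, 1982). Given a bipartite graph with red and blue edges and an integer $k$, the *bipartite exact matching problem* (BEM) asks whether some perfect matching has exactly $k$ red edges.

### 4.1 Determining All Outcome Vectors

The first lemma combines two classical transformations, from flows to matchings and from small weights to colored paths.

**Lemma 4.2.** *Suppose that BEM $\in\mathbf P$. Given a single-objective instance with nonnegative costs and an integer $k$, one can find a flow of cost $k$, or decide that none exists, in time polynomial in the input length, $\max_a c_a$ and $\max_a(u_a-l_a)$.*

**Proof.** Subtract $l$ from all flows, adjusting $u$, $b$ and $k$, and split every arc into parallel arcs of capacity one. Let $\delta_i$ be the in-degree of node $i$ in the new network. Given a $0/1$ vector $f$, assign each arc $a$ to its tail if $f_a=1$ and to its head otherwise. The number of arcs assigned to $i$ is $\delta_i$ plus the net outflow of $f$ at $i$. So $f$ is a flow exactly when every node $i$ receives $b_i+\delta_i$ arcs. Since a flow exists, these numbers are nonnegative and sum to the number of arcs.

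Form a bipartite graph with the arcs on one side and $b_i+\delta_i$ copies of each node $i$ on the other. Join $a=(i,j)$ to the copies of $i$ with weight $c_a$, and to the copies of $j$ with weight zero. Perfect matchings of weight $k$ yield flows of cost $k$, and conversely.

Color the edges of weight zero blue. Replace each edge of weight $w>0$ by a path of $2w-1$ edges colored alternately, starting with red. The graph remains bipartite. On each such path, a perfect matching uses either exactly the $w$ red edges or exactly the blue edges. These cases correspond to using and omitting the original edge. We thus obtain an instance of BEM. If its answer is yes, a matching is found by deleting edges as long as the answer remains yes. ∎

The next lemma removes the dependence on the size of the numbers. It uses a pigeonhole argument familiar from proximity bounds in integer programming (see Eisenbrand and Weismantel, 2020) and reduction modulo small primes as in hashing (see Fredman et al., 1984).

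**Lemma 4.3.** *Suppose that BEM $\in\mathbf P$. Then the whole set $\mathcal Y$ of an instance $I$ can be computed in time polynomial in $|I|$ and $|\mathcal Y|$.*

**Proof.** Put $W=1+\sum_a\|c_a\|_1u_a$. All entries of outcome vectors have absolute value less than $W$, so the linear map $y\mapsto\sum_k(2W)^{k-1}y_k$ is injective on $\mathcal Y$. It therefore suffices to treat $d=1$ and to find one flow of each cost. From now on, $W$ refers to the single-objective instance.

Fix a flow $f^0$. Let $M$ be the set of costs found so far, initially $\{c(f^0)\}$. We show how to find a flow with cost outside $M$, if one exists, in time polynomial in $|I|$ and $|M|$. Let $g$ be such a flow with $\|g-f^0\|_1$ minimal.

*Small capacities.* By flow decomposition, $g-f^0=\chi_1+\dots+\chi_r$, where the $\chi_i\in\{0,\pm1\}^A$ are incidence vectors of cycles whose nonzero entries agree in sign with $g-f^0$. Repetitions are allowed. Adding a proper subfamily of these vectors to $f^0$ gives a flow closer to $f^0$ than $g$ is, so its cost lies in $M$. In particular,

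$$c(f^0+\chi_1+\dots+\chi_i)\in M\qquad\text{for }i=0,\dots,r-1.$$

These $r$ costs are distinct. Indeed, if the costs for $i<j$ were equal, omitting $\chi_{i+1},\dots,\chi_j$ from $g$ would give a closer flow of cost $c(g)$. Hence $r\le|M|$, and $g$ remains feasible when we add the bounds $|f_a-f^0_a|\le|M|$ for all arcs $a$.

*Small costs.* Let $h=|M|\lceil\log_2(2W)\rceil$. The positive integer $\prod_{v\in M}|c(g)-v|$ is less than $2^h$. So one of the first $h$ primes, say $p^*$, does not divide it.

For each of the first $h$ primes $p$, replace every arc cost by its residue in $\{0,\dots,p-1\}$. Under the added bounds, the new cost of any flow differs from that of $f^0$ by at most $mp|M|$. Apply Lemma 4.2 to every target in this range. As $p=O(h^2)$, all this takes polynomial time.

For $p=p^*$ and the target attained by $g$, the flow found has original cost congruent to $c(g)$ modulo $p^*$. This cost lies outside $M$. Consequently, either one of the computed flows has a new cost, which we add to $M$, or $M=\mathcal Y$. ∎

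### 4.2 The Equivalence with Exact Matching

**Theorem 4.4** (Bökler and Mutzel, 2015). *For every fixed $d$, the set $\mathcal Y_{EN}$ of an MMCIF can be computed in time polynomial in $|I|$ and $|\mathcal Y_{EN}|$.*

This is their result on problems whose weighted sums can be minimized in polynomial time, applied to flows. As in Könen and Stiglmayr (2023, Theorem 3.14), we use the extreme vectors to treat the faces of the upper image one at a time.

**Theorem 4.5.** *Fix $d\ge2$. The set $\mathcal Y_{SN}$ of an MMCIF with $d$ objectives can be enumerated in output-polynomial time if and only if BEM $\in\mathbf P$. The same holds if lexicographic order is required.*

**Proof.** Suppose that an enumeration algorithm exists, and take an instance of BEM. We may assume that the graph has a perfect matching. Direct all edges from left to right with bounds $0$ and $1$. Give the left nodes balance $1$ and the right nodes balance $-1$. Red edges cost $(1,-1,0,\dots,0)$, and blue edges cost zero. There are at most $m+1$ outcome vectors, and all are optimal for $\lambda=(1,\dots,1)^\top$. So the algorithm lists all attainable numbers of red edges in polynomial time.

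Conversely, suppose that BEM $\in\mathbf P$. Compute $\mathcal Y_{EN}\subseteq\mathcal Y_{SN}$ by Theorem 4.4. For strictly positive $\lambda$, let $\mathcal Y_\lambda\subseteq\mathcal Y_{SN}$ be the set of outcome vectors minimizing $\lambda^\top y$. The optimal face of the upper image is the convex hull of the optimal vertices. Hence $\mathcal Y_\lambda$ depends only on the signs of $\lambda^\top(y-y')$ for $y,y'\in\mathcal Y_{EN}$.

These sign patterns are faces of an arrangement of at most $|\mathcal Y_{EN}|^2$ hyperplanes in $\mathbb R^d$, so there are $O(|\mathcal Y_{EN}|^{2d})$ of them. By inserting the hyperplanes one at a time and solving linear programs, we find a positive integer vector $\lambda$ of polynomial encoding length for every pattern realized by positive weights.

For each such $\lambda$, compute an optimal flow and a potential $\pi$ satisfying (2). Fix $f_a=l_a$ wherever $\lambda^\top c_a+\pi_i-\pi_j$ is positive, and $f_a=u_a$ wherever it is negative. By complementary slackness, the remaining flows are exactly the optimal ones. Their outcome set is $\mathcal Y_\lambda$, which Lemma 4.3 computes in time polynomial in $|I|$ and $|\mathcal Y_{SN}|$. The union of these sets is $\mathcal Y_{SN}$. Remove duplicates and sort. ∎

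BEM lies in $\mathbf{RP}$ (Mulmuley et al., 1987). A version of Theorem 3.1 for any fixed $d$ would therefore show that $\mathbf P=\mathbf{RP}$ implies $\mathbf P=\mathbf{NP}$. Moreover, a preprint of Du (2026) announces that BEM $\in\mathbf P$. We do not rely on that result. If it is correct, Theorem 4.5 gives a deterministic output-polynomial time algorithm for every fixed $d$.

## 5 Conclusion

With one objective per literal, a single reduction shows that the supported nondominated vectors of MMCIF cannot be enumerated in output-polynomial time, in any order, unless $\mathbf P=\mathbf{NP}$. For two objectives, detecting a supported nondominated vector between two given ones is NP-complete already on two nodes. The enumeration problem for a fixed number of objectives behaves differently, being equivalent to bipartite exact matching. Whether it admits polynomial delay, given an algorithm for exact matching, is left for future work.
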